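# On the Limits of Estimating Primal Level Sets from Dual Level Sets in Linear and Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund showed that the inscribed size of a dual level set of a conic optimization problem determines the maximum norm of a primal level set within a factor $2/\tau$, where $\tau$ is the min-width of the dual cone. For a self-dual cone in $\Re^N$ with the Euclidean norm, $1/\tau$ can be $\sqrt N$. We ask how far this factor can be reduced by a procedure that sees the problem only through $k$ inscribed sizes, measured in adaptively chosen norms to any finite precision. On every self-dual cone, $O(N^2\log N)$ measurements reduce it to $8N^{1/3}$. On the nonnegative orthant, polynomially many measurements achieve the order $N^{1/4}$ and no better. On the cone of positive semidefinite matrices of order $n$ we determine the best factor for every $k$, up to absolute constants. It is at least $(1-o(1))/\tau$ as long as $\ln k=o(\sqrt n)$. Finally, for every integer $a\ge1$ we construct self-dual cones on which $N^a$ measurements leave a factor $N^{1/4+\Omega(1/\log 2a)}$. These lower bounds also hold for randomized procedures.

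**Key words.** conic optimization, level sets, min-width, self-dual cones, lower bounds

**AMS subject classifications.** 90C05, 90C22, 90C25, 90C46, 90C60

## 1. Introduction and motivation

Let $C\subset\Re^N$ be a self-dual cone, and consider the pair

$$
P:\ z^*:=\min\{c^Tx \mid Ax=b,\ x\in C\},\qquad
D:\ v^*:=\sup\{b^Ty\mid A^Ty+s=c,\ s\in C\}.
$$

Suppose that $z^*$ is finite. For $\epsilon,\delta>0$, let $P_\epsilon$ be the set of feasible $x$ with $c^Tx\le z^*+\epsilon$, and let $D_\delta$ be the set of $s$ that occur in a feasible pair $(y,s)$ with $b^Ty\ge v^*-\delta$. For a norm $\nu$ on $\Re^N$, put

$$
R_\epsilon(\nu):=\max_{x\in P_\epsilon}\nu(x),\qquad
r_\delta(\nu):=\sup\{r\mid s\in D_\delta,\ \ s^Tx\ge r\,\nu(x)\ \ \forall x\in C\}.
$$

The last condition says that $C$ contains the ball of radius $r$ about $s$ in the norm dual to $\nu$. We assume throughout that $0<R_\epsilon(\nu)<\infty$. Freund [7, Theorem 3.2] proved that

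$$
\tau(\nu)\min\{\epsilon,\delta\}\ \le\ R_\epsilon(\nu)\,r_\delta(\nu)\ \le\ \epsilon+\delta, \tag{1.1}
$$

where $\tau(\nu)$ is the min-width of $C$ in the dual norm.

We write $R_\epsilon$ and $\tau$ for the Euclidean quantities. By (1.1), one inscribed size determines $R_\epsilon$ within the factor $2/\tau$. An example in [7, section 4.1] shows that the constant in (1.1) cannot be increased. But (1.1) holds for every norm, so it can be applied many times to the same problem. Two observations indicate what this might achieve.

*Observation 1.* The orthant $\Re^n_+$ has $\tau=n^{-1/2}$. Since $\|x\|_2^2\le\|x\|_1\|x\|_\infty$, the largest of the $n+1$ linear functions $x_1,\dots,x_n$, $n^{-1/2}\sum_jx_j$ determines $\|x\|_2$ on the orthant within the smaller factor $n^{1/4}$.

*Observation 2.* The semidefinite cone $S^n_+$ also has $\tau=n^{-1/2}$. Here the analogous inequality involves the largest eigenvalue, which is not the maximum of a few linear functions. On the other hand, $\sqrt n$ is already of the order of the fourth root of the dimension.

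This raises three questions. Can the worst-case factor $\sqrt N$ always be reduced? Can the min-width be beaten in semidefinite optimization? Is the fourth root of the dimension always attainable? For polynomially many measurements, the answers are yes, no, and no.

The closest earlier work is that of Brieden et al. [4]. They showed that polynomially many oracle calls determine the radius of a general convex body within a factor of order $\sqrt{N/\log N}$ and no better, even with randomization. We borrow their device of hiding a long vector behind a short body. Their bound does not settle our questions, because our sets lie in a prescribed cone and must be level sets of problems over that cone. A coordinatewise form of (1.1) for linear optimization appears in Allamigeon et al. [1]. The Euclidean size of level sets and the Euclidean min-width enter the analysis of first-order methods by Xiong and Freund [9].

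Section 2 defines the measurement model and treats linear optimization. Section 3 states the main results. Section 4 studies an extension of the min-width that yields the upper bounds, and section 5 contains the remaining proofs.

**Notation.** The norm $\|\cdot\|$ is Euclidean, which for matrices means the Frobenius norm. For a compact set $K$, let $h_K(s):=\max_{x\in K}s^Tx$ and $\operatorname{rad}K:=\max_{x\in K}\|x\|$. The vector of ones is $\mathbf 1$, and $c_0,c_1$ denote positive absolute constants.

## 2. Measuring level sets in linear optimization

Consider a procedure that knows $C$ and $\epsilon$ but not the data $(A,b,c)$. In one *measurement* it chooses a norm $\nu$, a level $\delta>0$, and a tolerance $\gamma>0$, and it receives some number in $[r_\delta(\nu),(1+\gamma)r_\delta(\nu)]$. Its choices may depend on earlier answers, and its computing power is unlimited.

**Definition 2.1.** *A procedure has loss $\alpha$ if its output $\hat R$ satisfies $\hat R\le R_\epsilon\le\alpha\hat R$ for every instance and every admissible way of answering. Let $\alpha_k(C)$ be the infimum of the losses of deterministic procedures that make at most $k$ measurements. Let $\alpha^{\rm ran}_k(C)$ be the same infimum for randomized procedures, which must succeed with probability at least $2/3$.*

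Thus $1\le\alpha_k^{\rm ran}(C)\le\alpha_k(C)\le2/\tau$.

**Theorem 2.2.** *If $n+1\le k\le n^a$, then*

$$
\frac{c_0}{a}\,n^{1/4}\ \le\ \alpha_k^{\rm ran}(\Re^n_+)\ \le\ \alpha_k(\Re^n_+)\ \le\ 2n^{1/4}.
$$

So Observation 1 already gives the best order that polynomially many measurements can achieve on the orthant. The proof is in section 5.

## 3. Conic optimization with several norms

**Definition 3.1.** *The $k$-width of a self-dual cone $C$ is*

$$
\tau_k(C):=\max_{\substack{s^1,\dots,s^k\in C\\ \|s^i\|=1}}\ \ \min_{\substack{x\in C\\ \|x\|=1}}\ \ \max_{i}\ (s^i)^Tx .
$$

Note that $\tau_1(C)=\tau$. For $s\in\operatorname{int}C$, let

$$
\nu_s(x):=\min\{s^T(x^1+x^2)\mid x=x^1-x^2,\ x^1,x^2\in C\}.
$$

These are the norms of [7, section 4.3]. They satisfy $\tau(\nu_s)=1$, and $\nu_s(x)=s^Tx$ for $x\in C$.

**Theorem 3.2.** *Let $C\subset\Re^N$ be self-dual.*

(i) *For every $t\in(0,\tau_k(C))$ there are $s^1,\dots,s^k\in\operatorname{int}C$, independent of the data, such that*

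$$
\min\{\epsilon,\delta\}\ \le\ R_\epsilon\cdot\min_i r_\delta(\nu_{s^i})\ \le\ \frac{\epsilon+\delta}{t}. \tag{3.1}
$$

*Hence $\alpha_k(C)\le2/\tau_k(C)$.*

(ii) *Let $\hat C:=C\times\mathcal L\times\Re_+$, where $\mathcal L$ is the second-order cone in $\Re^{N+1}$. Then $\alpha_k(\hat C)\ge1/\tau_k(C)$.*

Part (ii) says that, once two simple factors are adjoined to the cone, neither adaptivity nor other norms can overcome the $k$-width. The next two theorems are our main results.

**Theorem 3.3.** *Let $L:=\ln(4k)\le n^2$, and put*

$$
\Phi:=\begin{cases}
n^{1/2} & \text{if } L\le\sqrt n,\\
n^{3/4}L^{-1/2} & \text{if } \sqrt n\le L\le n,\\
n^{1/2}L^{-1/4} & \text{if } n\le L\le n^2.
\end{cases}
$$

(i) $c_0\Phi\le\alpha^{\rm ran}_k(S^n_+)\le\alpha_k(S^n_+)\le c_1\Phi$.

(ii) *If $n\to\infty$ and $L=o(\sqrt n)$, then $\alpha_k^{\rm ran}(S^n_+)\ge(1-o(1))\sqrt n$.*

The Frobenius norm is induced at the identity by the barrier $-\ln\det$, whose parameter is $\vartheta=n$. So the factor $\sqrt\vartheta$ of [7, section 4.2] survives $e^{o(\sqrt n)}$ measurements in arbitrary norms. The order $n^{1/4}$, which takes $n+1$ measurements on the orthant, takes $e^{\Theta(n)}$ on $S^n_+$.

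**Theorem 3.4.**

(i) *Every self-dual cone $C\subset\Re^N$ satisfies $\alpha_k(C)\le8N^{1/3}$ for $k\ge2N^2\ln(9N)$.*

(ii) *For every integer $a\ge1$ there are self-dual cones $C$ of arbitrarily large dimension $N$ such that*

$$
\alpha_k^{\rm ran}(C)\ \ge\ N^{\frac14+\frac1{800\log_2(2a)}}\qquad\text{for all }k\le N^a .
$$

We do not close the gap between these two exponents. The norms in part (i) depend only on $C$, but we give no efficient method for finding them. All our lower bounds concern the information carried by inscribed sizes, and they do not apply to algorithms that read the data directly.

## 4. On the $k$-width

### 4.1. Products of cones

**Proposition 4.1.** *If $C=C_1\times\dots\times C_m$, where $C_i$ is self-dual with min-width $t_i$, then $\tau_{m+1}(C)\ge(\sum_it_i^{-4})^{-1/4}$.*

*Proof.* Let the unit vector $s^i\in C_i$ attain $t_i$. Put $\sigma:=(\sum_it_i^{-4})^{1/2}$ and $s^0:=\sigma^{-1}\sum_it_i^{-2}s^i$, which is a unit vector. If $x\in C$ and $(s^i)^Tx\le\beta$ for $i=0,\dots,m$, then

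$$
\|x\|^2\le\sum_{i\ge1}t_i^{-2}\big((s^i)^Tx\big)^2\le\beta\sigma\,(s^0)^Tx\le\beta^2\sigma.\qquad\square
$$

Half-lines, second-order cones, and semidefinite cones all satisfy $t_i^{-4}\le2\dim C_i$. Every product of these cones therefore has $\tau_{N+1}\ge(2N)^{-1/4}$. By Theorem 3.4(ii), no bound of this order holds for all self-dual cones with polynomially many vectors.

### 4.2. Arbitrary self-dual cones

**Proposition 4.2.** *If $C\subset\Re^N$ is self-dual and $k\ge2N^2\ln(9N)$, then $\tau_k(C)\ge\frac14N^{-1/3}$.*

*Proof.* Let $\beta:=\frac12N^{-1/3}$, and let $V$ be a nonempty finite set of unit vectors of $C$. We claim that some unit $s\in C$ satisfies $s^Tx>\beta$ for at least a fraction $1/(2N)$ of the points $x\in V$.

Draw $x,y$ independently and uniformly from $V$, and let $\bar x:=\mathbb E\,x$. The matrix $\mathbb E\,xx^T$ has trace 1, so $\mathbb E(x^Ty)^2=\|\mathbb E\,xx^T\|^2\ge1/N$; this is Welch's inequality [8]. Self-duality gives $0\le x^Ty\le1$, and hence

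$$
\frac1N\ \le\ \beta\,\mathbb E\,x^Ty+\Pr(x^Ty>\beta)\ =\ \beta\|\bar x\|^2+\Pr(x^Ty>\beta).
$$

*Case 1.* $\Pr(x^Ty>\beta)\ge1/(2N)$. Then some $y\in V$ serves as $s$.

*Case 2.* $\|\bar x\|^2\ge1/(2\beta N)=4\beta^2$. Take $s:=\bar x/\|\bar x\|$. Then $\mathbb E\,s^Tx\ge2\beta$, so $\Pr(s^Tx>\beta)\ge\beta\ge1/(2N)$.

This proves the claim. Now take a $(\beta/2)$-net of the unit vectors of $C$, contained in that set, with at most $(1+4/\beta)^N\le(9N)^N$ points. Apply the claim repeatedly, each time deleting the points with $s^Tx>\beta$. After $k$ rounds fewer than $(9N)^Ne^{-k/(2N)}\le1$ points remain, so none do. Every unit vector of $C$ then has inner product at least $\beta/2$ with one of the chosen vectors. $\square$

### 4.3. The semidefinite cone

**Proposition 4.3.** *In the notation of Theorem 3.3, $\tau_k(S^n_+)\ge c_0/\Phi$.*

*Proof.* Since $\tau_1=n^{-1/2}$, we may assume that $n$ is large and that $L\ge\sqrt n$. One of our $k$ matrices will be $I/\sqrt n$. Let $X\succeq0$ have norm 1 and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\beta$ be its largest inner product with the chosen matrices. Then $\operatorname{tr}X\le\beta\sqrt n$.

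*Case 1.* $L<10n$. Let $g:=\lfloor\min\{L,n\}/2\rfloor$, and split the coordinates into at most $2n/g$ blocks of size at most $g$. In the unit sphere of each block take a 1-net with at most $3^g$ points. Choose the matrices $uu^T$ for all net points $u$. This is allowed because $n3^g+1\le k$ for large $n$.

Unit vectors at distance at most 1 have inner product at least $1/2$. So every unit $v\in\Re^n$ satisfies $(u^Tv)^2\ge g/(8n)$ for some net point $u$. It follows that $\lambda_1\le8n\beta/g$, and

$$
1\le\lambda_1\operatorname{tr}X\le8\beta^2n^{3/2}/g .
$$

*Case 2.* $L\ge10n$. Let $j:=\lfloor L/(10n)\rfloor$. By [5, Lemma 3.1], the $n\times n$ matrices of norm 1 and rank at most $j$ have a $\frac12$-net of size at most $18^{(2n+1)j}\le e^{9nj}\le k-1$. Among the positive semidefinite ones, choose a maximal subset with mutual distances greater than 1. This subset is a 1-net of them and has at most $k-1$ elements.

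Let $X_j$ be the part of $X$ belonging to its $j$ largest eigenvalues. Since $X\succeq X_j$, we get $\|X_j\|\le2\beta$, and therefore $\lambda_j\le2\beta/\sqrt j$. Hence

$$
1\le\|X_j\|^2+\lambda_j\operatorname{tr}X\le6\beta^2\sqrt{n/j}.
$$

In both cases $\beta\ge c_0/\Phi$. $\square$

## 5. Proofs of main results

Our hard instances have $c=0$, so that $P_\epsilon$ is the whole feasible region. We first compute their inscribed sizes. For a norm $\nu$ and a compact set $Q\subset C$ containing a nonzero point, put

$$
S(\nu):=\{s\mid s^Tx\ge\nu(x)\ \ \forall x\in C\}\subset C,\qquad M(\nu,Q):=\inf_{s\in S(\nu)}h_Q(s).
$$

Then $0<M(\nu,Q)<\infty$.

**Lemma 5.1.** *If $c=0$ and the feasible region of $P$ is such a set $Q$, then $r_\delta(\nu)=\delta/M(\nu,Q)$.*

*Proof.* Here $z^*=v^*=0$, and $D_\delta=\{A^Ty\in C\mid b^Ty\le\delta\}$. If $s\in D_\delta$ and $s/r\in S(\nu)$ with $r>0$, then $M(\nu,Q)\le h_Q(s/r)\le\delta/r$.

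Conversely, let $s\in S(\nu)$ and $h>h_Q(s)$. A conic problem with a nonempty bounded feasible region has no duality gap [7, Lemma 5.1]. So there is a $y$ with $A^Ty-s\in C$ and $b^Ty\le h$. Then $A^Ty\in S(\nu)$ and $(\delta/h)A^Ty\in D_\delta$, whence $r_\delta(\nu)\ge\delta/h$. $\square$

Suppose next that $C$ meets a product $E_1\times E_2$ of orthogonal subspaces in a product of cones $C_1\times C_2$, with $C_1$ self-dual in $E_1$. For $S^n_+$ we will use block-diagonal matrices. A *shadow* is the projection $K\ne\{0\}$ onto $E_1$ of a nonempty compact set $Q$ that is the intersection of $C_1\times C_2$ with an affine subspace.

**Lemma 5.2.** *Let $K_0$ be a shadow, and let $\mathcal K$ be a family of shadows $K\supset K_0$ with $\operatorname{rad}K\ge\alpha\operatorname{rad}K_0$.*

(i) *If for any $s^1,\dots,s^k\in C_1$ some $K\in\mathcal K$ satisfies $h_K(s^i)=h_{K_0}(s^i)$ for all $i$, then $\alpha_k(C)\ge\alpha$.*

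(ii) *If a random $K\in\mathcal K$ satisfies $\Pr(h_K(s)>h_{K_0}(s))\le1/(4k)$ for each $s\in C_1$, then $\alpha^{\rm ran}_k(C)\ge\alpha$.*

*Proof.* Let $Q$ have shadow $K$. For $\eta>0$, the set $Q_\eta:=\{(x,\eta x')\mid(x,x')\in Q\}$ is the feasible region of an instance over $C$ with $c=0$. Its radius is at least $\operatorname{rad}K$ and tends to $\operatorname{rad}K$ as $\eta\to0$. Define $Q^0_\eta$ from $K_0$ in the same way.

Take a procedure with loss $\alpha'$, and answer each of its measurements $(\nu,\delta,\gamma)$ by the *reference answer* $\delta/M(\nu,K_0)$. This run and its output $\hat R$ depend on neither $K$ nor $\eta$. For each measurement fix $s\in S(\nu)$ with $h_{K_0}(s)<(1+\gamma)M(\nu,K_0)$. The projection of $s$ onto $E_1$ lies in $C_1$.

Every member of $S(\nu)$ is nonnegative on $C_2$, and $K\supset K_0$, so $M(\nu,Q_\eta)\ge M(\nu,K_0)$. If $h_K(s)=h_{K_0}(s)$, then for all small $\eta$ we also have

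$$
M(\nu,Q_\eta)\le h_{Q_\eta}(s)\le(1+\gamma)M(\nu,K_0).
$$

By Lemma 5.1 the reference answer is then admissible for $Q_\eta$. In particular it is admissible for $Q^0_\eta$ when $\eta$ is small.

For (i), choose $K$ after the run. For small $\eta$ the output must be correct for both instances, so

$$
\alpha\operatorname{rad}K_0\le\operatorname{rad}K\le\alpha'\hat R\le\alpha'\operatorname{rad}Q^0_\eta. \tag{5.1}
$$

Letting $\eta\to0$ gives $\alpha'\ge\alpha$.

For (ii), answer both instances with the reference answer whenever it is admissible. As $\eta\to0$, the run on $Q_\eta^0$ equals the reference run with probability $1-o(1)$. By the union bound, the run on $Q_\eta$ does so with probability at least $\frac34-o(1)$. Thus $\hat R$ is correct for the two instances with probabilities at least $\frac23-o(1)$ and $\frac5{12}-o(1)$. For small $\eta$ these sum to more than 1, so (5.1) holds with positive probability. Again $\alpha'\ge\alpha$. $\square$

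*Proof of Theorem 3.2.* (i) By continuity there are unit vectors $s^i\in\operatorname{int}C$ with $\max_i(s^i)^Tx\ge t\|x\|$ on $C$. Then $tR_\epsilon\le\max_iR_\epsilon(\nu_{s^i})\le R_\epsilon$. Applying (1.1) to each $\nu_{s^i}$ gives

$$
\min\{\epsilon,\delta\}\le\max_iR_\epsilon(\nu_{s^i})\cdot\min_ir_\delta(\nu_{s^i})\le\epsilon+\delta,
$$

and (3.1) follows. Measure in these norms with $\delta=\epsilon$, and output $\epsilon$ divided by the smallest answer. The loss is at most $2(1+\gamma)/t$.

(ii) For $\beta>0$ and $w\in C$, let

$$
K_w:=\{x\in C\mid \|x-\mu w\|\le(1-\mu)\beta\ \text{ for some }\mu\ge0\}.
$$

This is a shadow for $\hat C$, with auxiliary variables $((1-\mu)\beta,\,x-\mu w)\in\mathcal L$ and $\mu\in\Re_+$. It contains $w$ and $K_0=\{x\in C\mid\|x\|\le\beta\}$. For $s\in C$,

$$
h_{K_0}(s)=\beta\|s\|,\qquad h_{K_w}(s)\le\max\{\beta\|s\|,\ s^Tw\}. \tag{5.2}
$$

Take $\beta:=\tau_k(C)$. For any $s^1,\dots,s^k\in C$, some unit $w\in C$ satisfies $(s^i)^Tw\le\beta\|s^i\|$ for all $i$. So Lemma 5.2(i) applies with $\alpha=1/\beta$. $\square$

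*Proof of Theorem 3.4.* Part (i) follows from Theorem 3.2(i) and Proposition 4.2.

For (ii) we use vectors whose inner products are squared Krawtchouk polynomials, a kernel familiar from Delsarte's bounds [6]. Let

$$
\ell:=1000a^2,\qquad d:=4\ell^2q,\qquad B:=\binom dq,
$$

where $q\ge12$ is an integer. Draw two independent uniform $q$-subsets $J,J'$ of $\{1,\dots,d\}$. Their symmetric difference equals a given set $T$ of size $2j\le2q$ with probability

$$
\pi_j=\binom{2j}{j}\binom{d-2j}{q-j}B^{-2}.
$$

For $z\in\{-1,1\}^d$ write $\chi_T(z):=\prod_{i\in T}z_i$. Define a vector $w(z)$, indexed by the sets $T$ of even size at most $2q$, by $w(z)_T:=\sqrt{\pi_{|T|/2}}\,\chi_T(z)$. Then $\|w(z)\|=1$ and

$$
w(z)^Tw(z')=\big(\mathbb E_J\,\chi_J(z)\chi_J(z')\big)^2\ge0.
$$

By Zorn's lemma these vectors lie in a set $C_1$ that is maximal among sets with pairwise nonnegative inner products. Any vector of the dual cone could be added to such a set, so $C_1$ is a self-dual cone; compare [2]. Let $N_1$ be its dimension. Our cone is $C:=\hat C_1$, of dimension $N=2N_1+2$.

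*The dimension.* We have $N_1\le2\binom d{2q}$, and $\binom d{2q}\binom{2q}q=\binom dq\binom{d-q}q\le B^2$. Since $\binom{2q}q\ge2^q$,

$$
N\le8B^22^{-q}. \tag{5.3}
$$

Also $B\le(4e\ell^2)^q$, so

$$
N\le2^{\lambda q},\qquad\text{where }\ \lambda:=2\log_2(4e\ell^2)\le47+8\log_2a. \tag{5.4}
$$

*Linear functions of $w(z)$.* We have $\pi_0=1/B$, and for $j<q$,

$$
\frac{\pi_{j+1}}{\pi_j}\le\frac{4(q-j)(d-q-j)}{(d-2j)(d-2j-1)}\le\frac{4(q-j)}{d-2j}\le\frac{4q}d=\ell^{-2}.
$$

Bonami's inequality [3] states that $f=\sum_Tf_T\chi_T$ satisfies $(\mathbb E|f(z)|^\ell)^{2/\ell}\le\sum_T(\ell-1)^{|T|}f_T^2$ for uniform $z$. Applied to $f(z)=s^Tw(z)$, it gives

$$
(\mathbb E|s^Tw(z)|^\ell)^{1/\ell}\le B^{-1/2}\|s\|.
$$

Put $\beta:=2^{q/8}B^{-1/2}$. Markov's inequality, (5.4), and $\ell\ge9a\lambda$ give

$$
\Pr\big(s^Tw(z)>\beta\|s\|\big)\le2^{-q\ell/8}\le\frac1{4N^a}.
$$

By (5.2) and Lemma 5.2(ii), $\alpha_k^{\rm ran}(C)\ge1/\beta$ for $k\le N^a$. Finally, (5.3), (5.4), and $q\ge12$ give

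$$
1/\beta\ \ge\ (N/8)^{1/4}2^{q/8}\ \ge\ N^{1/4}2^{q/16}\ \ge\ N^{\frac14+\frac1{16\lambda}},
$$

and $16\lambda\le800\log_2(2a)$. $\square$

For the orthant and the semidefinite cone, the auxiliary variables must fit inside the given cone. We will use sets

$$
K_0=\{x^0+Fx'\mid x'\in C',\ A'x'=b'\}\subset C_1,
$$

where the equations fix the sum of the entries of $x'$, or its trace, at a positive value. For $w\in C_1$,

$$
\operatorname{conv}(K_0\cup\{w\})=\{(1-\mu)x^0+Fx'+\mu w\mid x'\in C',\ \mu\ge0,\ A'x'=(1-\mu)b'\}. \tag{5.5}
$$

This is a shadow with one more auxiliary variable, and its support function is $\max\{h_{K_0}(s),s^Tw\}$. To apply Lemma 5.2(ii), it therefore suffices to find a long random $w$ with $\Pr(s^Tw>h_{K_0}(s))\le1/(4k)$ for each $s\in C_1$.

*Proof of Theorem 2.2.* The upper bound follows from Proposition 4.1 and Theorem 3.2(i).

For the lower bound we may assume that $n$ exceeds an absolute constant. Let $m:=\lfloor((n-1)/4)^{1/8}\rfloor$ and $d:=m^8$, so that $m^{10}\ge8n$. In $\Re^d_+$ take

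$$
K_0:=\big\{20a\,(m^{-4}\mathbf 1+m^{-3}u+v)\ \big|\ 0\le u\le\mathbf 1,\ \mathbf 1^Tu=m^6,\ v\ge0,\ \mathbf 1^Tv=1\big\}.
$$

Then $\operatorname{rad}K_0\le60a$, and (5.5) uses $4d+1\le n$ nonnegative variables in all. Split the $d$ coordinates into $m^4$ groups of size $m^4$. Choose one coordinate uniformly and independently from each group, and let $w$ be the indicator vector of the chosen set. Then $\|w\|=m^2$.

Fix $s\ge0$ with $s\ne0$, and label its entries so that $s_1\ge\dots\ge s_d$. Then $h_{K_0}(s)=20ah$, where

$$
h:=m^{-4}\sum_{i\le d}s_i+m^{-3}\sum_{i\le m^6}s_i+s_1 .
$$

By Chernoff's bound, a sum of independent variables in $[0,\kappa]$ with mean at most $\omega$ exceeds $t\ge\omega$ with probability at most $(e\omega/t)^{t/\kappa}$. Apply this with $t=10ah$ to two parts of $s^Tw$:

- For $\sum_{i\le m^6}s_iw_i$, take $\kappa=h$ and $\omega=h/m$.
- For $\sum_{i>m^6}s_iw_i$, take $\kappa=h/m^3$ and $\omega=h$.

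Each probability is at most $m^{-10a}$. Hence $\Pr(s^Tw>h_{K_0}(s))\le2m^{-10a}\le1/(4n^a)$, and $\alpha_k^{\rm ran}(\Re^n_+)\ge m^2/(60a)$. $\square$

The semidefinite case uses a standard tail bound, which we prove for completeness.

**Lemma 5.3.** *Let $\Pi$ be the orthogonal projector onto a uniformly random $p$-dimensional subspace of $\Re^d$. For $U\succeq0$ and $\theta,L>0$, with probability at least $1-e^{-L}$,*

$$
\operatorname{tr}(U\Pi)\ \le\ (1+\theta)\frac pd\operatorname{tr}U+2\Big(1+\frac1\theta\Big)\frac Ld\,\lambda_{\max}(U).
$$

*Proof.* Assume $U\ne0$, and let $u_i$ be its eigenvalues. Realize the subspace as the range of a $d\times p$ standard Gaussian matrix $G$. Rotation invariance gives $\mathbb E[GG^T\mid\Pi]=d\,\Pi$. Define $\zeta$ by $2\zeta\lambda_{\max}(U)=\theta/(1+\theta)$. By Jensen's inequality,

$$
\mathbb E\,e^{\zeta d\operatorname{tr}(U\Pi)}\le\mathbb E\,e^{\zeta\operatorname{tr}(UGG^T)}=\prod_i(1-2\zeta u_i)^{-p/2}\le e^{(1+\theta)\zeta p\operatorname{tr}U}.
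$$

Markov's inequality completes the proof. $\square$

*Proof of Theorem 3.3.* (i) The upper bound follows from Proposition 4.3 and Theorem 3.2(i).

For the lower bound let $d:=\lfloor(n-1)/3\rfloor$. We may assume that $n$ is large and $L\le d^2$, since otherwise $\Phi$ is bounded. Put

$$
\rho:=\min\{1,L/d\},\qquad j:=\lceil L/d\rceil\le d,\qquad p:=\lceil\rho\sqrt{jd}\,\rceil\le d,
$$

and in $S^d_+$ take

$$
K_0:=\{(2p/d)I+5\rho Y\mid 0\preceq Y\preceq I,\ \operatorname{tr}Y=j\}.
$$

Then (5.5) uses diagonal blocks of total order $3d+1\le n$, and

$$
\operatorname{rad}K_0\le2p/\sqrt d+5\rho\sqrt j\le7p/\sqrt d.
$$

Let $\sigma_j(U)$ denote the sum of the $j$ largest eigenvalues of $U\succeq0$. Then $h_{K_0}(U)=(2p/d)\operatorname{tr}U+5\rho\,\sigma_j(U)$.

Let $w$ be the projector $\Pi$ of Lemma 5.3, so that $\|w\|=\sqrt p$. We claim that $\operatorname{tr}(U\Pi)\le h_{K_0}(U)$ with probability at least $1-e^{-L}=1-1/(4k)$.

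*Case 1.* $L\le d$. Then $j=1$, and the claim follows from Lemma 5.3 with $\theta=1$.

*Case 2.* $L>d$. Then $\rho=1$. The part of $U$ belonging to its $j$ largest eigenvalues contributes at most $\sigma_j(U)$. The rest has largest eigenvalue at most $\sigma_j(U)/j$. By Lemma 5.3 with $\theta=1$, it contributes at most $(2p/d)\operatorname{tr}U+4\sigma_j(U)$ with the required probability.

Lemma 5.2(ii) now gives $\alpha_k^{\rm ran}(S^n_+)\ge\frac17\sqrt{d/p}$. In Case 1, $p=\lceil L/\sqrt d\,\rceil$, and in Case 2, $p\le\lceil\sqrt{2L}\,\rceil$. In both cases the bound is at least $c_0\Phi$.

(ii) To keep the leading constant we make the auxiliary block small. Fix an integer $m\ge1$, and let

$$
g:=\Big\lfloor\frac{n-1}{m+1}\Big\rfloor,\qquad d:=mg,\qquad \xi:=\frac{2m(m+1)L}{d}.
$$

Take

$$
K_0:=\Big\{\Big(1+\frac1m\Big)\frac Id+\xi\operatorname{diag}(Y,\dots,Y)\ \Big|\ Y\in S^g_+,\ \operatorname{tr}Y=1\Big\}\subset S^d_+ .
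$$

Now (5.5) uses blocks of total order $d+g+1\le n$. If $U\succeq0$ has diagonal blocks $U_1,\dots,U_m$ of order $g$, then

$$
\lambda_{\max}(U)\le\sum_i\lambda_{\max}(U_i)\le m\,\lambda_{\max}\Big(\sum_iU_i\Big).
$$

Hence

$$
h_{K_0}(U)\ \ge\ \Big(1+\frac1m\Big)\frac{\operatorname{tr}U}d+2(m+1)\frac Ld\,\lambda_{\max}(U).
$$

Lemma 5.3 with $p=1$ and $\theta=1/m$ shows that Lemma 5.2(ii) applies to a random rank-one projector, which has norm 1. Thus $\alpha^{\rm ran}_k(S^n_+)\ge1/\operatorname{rad}K_0$. Since $L=o(\sqrt n)$,

$$
\operatorname{rad}K_0\le\frac{1+1/m}{\sqrt d}+\xi\sqrt m=\frac{(1+1/m)^{3/2}+o(1)}{\sqrt n}.
$$

As $m$ is arbitrary, (ii) follows. $\square$
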